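# Treatment Targeting Across All Costs: Four Minimax Rates Without Model or Margin Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

An uplift model is trained once and later cut at a threshold set by the cost of treatment. At any fixed cost, the minimax regret against a policy class of VC dimension $d$ is of order $\sqrt{d/n}$. We show that no population is this hard at more than a vanishing fraction of costs. We compare one learned ranking with the best policy of the class for each cost, and integrate the positive part of the regret over costs. For every class, the minimax rate is exactly one of $1/n$, $\log^2 n/n$, $n^{-2/3}$ and $1$. Which one holds depends on whether the size, the Littlestone dimension and the VC dimension of the class are finite. Nothing is assumed about the treatment effect. For linear policies the rate is $(d/n)^{2/3}$, while every method that returns linear policies has worst-case regret of order at least $n^{-1/2}$. We also bound the gap to the best attainable uplift curve using only the distribution of the learned scores.

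## 1 Introduction

Uplift models decide who receives a drug, a coupon or an advertisement. They are fitted on a randomized trial and then used to rank later cohorts, with a cut-off that is rarely known at training time. Betlei, Diemert and Amini [1] therefore train for the Area Under the Uplift Curve (AUUC), which averages over cut-offs. They use localized complexities, the usual route to fast rates, but their guarantee remains of order $n^{-1/2}$. We ask how fast a ranking that must serve all cut-offs can be learned.

**Targeting as a family of decision problems.** If treatment costs $c$ per person, a policy earns its uplift minus $c$ times the fraction it treats. Each cost gives a policy learning problem with minimax regret of order $\sqrt{d/n}$ [2]. The usual faster rates need a margin condition and a class that contains the optimal policy. Neither can easily be checked.

**Illustrative example.** A retailer wants one customer ranking that, for each coupon value, earns as much as the best linear rule for that value. These rules may point in different directions and need not be nested. Excess profit at one coupon value does not excuse a shortfall at another.

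**Why might most costs be easy?** The usual hard instance for cost $c$ has a large group whose effect is within $n^{-1/2}$ of $c$, and a population has room for few such groups. Under misspecification this reasoning is incomplete. Two distant policies can be nearly tied at all costs, and a margin condition on the true effect does not restore fast rates [5, 6]. We apply the reasoning to a learned score instead.

**Contributions.**

- (a) Theorem 1 gives the minimax rate of the cost-integrated regret for every policy class, logarithms included.
- (b) Algorithm 1 attains $(d/n)^{2/3}$ for every VC class (Theorem 2). This is optimal for linear policies, and it cannot be attained by returning linear policies (Section 4).
- (c) Theorem 3 bounds the regret at each cost and each budget. It yields a data-dependent AUUC guarantee.

## 2 Background

**Notations.** We observe $n\ge2$ independent copies of $(X,T,Y)$. The outcome $Y$ is binary, and the treatment $T$ is Bernoulli$(q)$ and independent of $X$. Put
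$$Z=\frac{YT}{q}-\frac{Y(1-T)}{1-q},\qquad \tau(x)=\mathbb E[Z\mid X=x]\in[-1,1].$$
With $\beta=1+1/\min(q,1-q)$, we have $|Z-c|\le\beta$ for $c\in[-1,1]$. We write $P$ for expectation over a new individual, $P_N$ for an average over $N$ observations, and $\mathbb E$ for expectation over training. Constants $C$ depend only on $q$ and may change between lines. The usual measurability conventions apply.

A policy class $\Pi$ is a set of maps $\pi:\mathcal X\to\{0,1\}$. It always includes "treat nobody" and "treat everybody", so its VC dimension $d$ is at least one. Scores may be randomized. Formally, each individual carries independent uniform lottery numbers, which we include in $X$. The effect $\tau$ and the policies of $\Pi$ ignore them.

**How is a ranking evaluated?** The value of $\pi$ at cost $c$ is $V_c(\pi)=P[(\tau-c)\pi]$. A score $f$ induces the nested policies $f^c=\mathbb 1\{f>c\}$.

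**Definition 1.** The regret at cost $c$, the integrated regret and its minimax value are
$$R_f(c)=\sup_{\pi\in\Pi}V_c(\pi)-V_c(f^c),\qquad \mathcal R(f)=\int_{-1}^1R_f(c)_+\,dc,\qquad \mathcal R_n(\Pi)=\inf_{\hat f}\sup_P\mathbb E\,\mathcal R(\hat f).$$
The last supremum ranges over all distributions of covariates and outcomes.

**Uplift curves.** Let $U_f(b)$ be the uplift from treating the top fraction $b$ under $f$, with ties broken at random. Then $AUUC(f)=\int_0^1U_f$. Let $U_\Pi(b)$ be the supremum of $P[\tau\pi]$ over mixtures $\pi$ of policies in $\Pi$ with $P[\pi]=b$. This envelope lies above the curve of every score whose upper level sets belong to $\Pi$.

## 3 On the Regret of One Ranking Across All Costs

We first express regret through the bias of the score (Section 3.1). We then state the bounds (Section 3.2), give the algorithm (Section 3.3) and discuss earlier work (Section 3.4). Full proofs are in the Appendix.

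### 3.1 Connection between Regret and Forecast Bias

**Proposition 1.** Let $\pi$ be a policy, and let $g$ be $\mathbb 1\{f>c\}$ or $\mathbb 1\{f\ge c\}$. With $t=\pi-g$,
$$V_c(\pi)-V_c(g)=P[(\tau-f)t]-P\big[|f-c|\,|t|\big]. \tag{1}$$

*Proof.* Write $\tau-c=(\tau-f)+(f-c)$ and note that $(f-c)t=-|f-c||t|$. ∎

The last term acts as a margin. The next result controls the first term. Let $\mathcal G=\{j/n:-n\le j\le n\}$.

**Proposition 2.** Take finitely many tests $t_a:\mathcal X\times\mathcal G\to\{-1,0,1\}$, with scales $s_a\in(0,2]$ and weights $w_a\ge0$ summing to one. From $N\le n$ observations one can compute a $\mathcal G$-valued score $f$ such that
$$\mathbb E\sum_aw_a\exp(\kappa Ns_a\Gamma_a)\le2,$$
where $\kappa=1/(4\beta^2)$ and
$$\Gamma_a=P[(\tau-f)\,t_a(X,f)]-s_aP|t_a(X,f)|.$$

*Sketch of proof.* Each test bets on the residuals. The forecasts are chosen so that the total wealth of the tests barely grows.

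### 3.2 Minimax and Data-Dependent Bounds

**Definition 2.** A *ladder* of length $k$ consists of points $x_1,\dots,x_k$ and policies $\pi_0,\dots,\pi_k\in\Pi$ with $\pi_i(x_j)=\mathbb 1\{j>i\}$. Let $\ell$ be the supremum of the lengths of ladders.

Always $d\le\ell$. By a theorem of Shelah, $\ell$ is finite exactly when the Littlestone dimension is finite (see [21]).

**Theorem 1 (four rates).** For every class $\Pi$, the order of $\mathcal R_n(\Pi)$ as $n\to\infty$ is as follows, with constants depending on $\Pi$ and $q$.

| Class | Rate | Example |
|---|---|---|
| $\Pi$ finite | $1/n$ | a fixed list of rules |
| $\Pi$ infinite, $\ell<\infty$ | $\log^2n/n$ | treat at most $k$ of infinitely many categories |
| $\ell=\infty$, $d<\infty$ | $n^{-2/3}$ | thresholds, linear rules, trees of bounded depth |
| $d=\infty$ | $1$ | all rules on $\mathbb R$ |

The two middle upper bounds come from the following theorems.

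**Theorem 2.** For every class of VC dimension $d\le n$ and every distribution, Algorithm 1 returns a score with
$$\mathbb E\,\mathcal R(f)\le C(d/n)^{2/3}.$$

*Sketch of proof.* By (1), the variance of a test at scale $s$ matters only on the band $|f-c|\le s$. Averaged over $c$, this band has mass $O(s)$ whatever $f$ is. Narrowing the bands in stages keeps the complexity at $O(d)$ per cost at the final scale.

For a score $f$ and $\lambda\in(0,1]$, define the local width
$$h(c)=\min\{s>0:\ s^2P(|f-c|\le s)\ge\lambda\}\in[\sqrt\lambda,2].$$
It depends only on the distribution of the scores.

**Theorem 3.** Let $\delta\in(0,1)$ and $\lambda=C(d\log n+\log(2/\delta))/n\le1$. One can learn a score $f$ such that the following hold together with probability at least $1-\delta$.

1. For every $c\in[-1,1]$, $\ R_f(c)\le4\lambda/h(c)\le4\sqrt\lambda$.
2. $\int_{-1}^1R_f(c)_+^3\,dc\le C\lambda^2$.
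3. If $\ell<\infty$, then $\mathcal R(f)\le C\ell^2\log(2\ell)\,\lambda\log n$.
4. $\int_0^1U_\Pi-AUUC(f)\le\int_0^1(U_\Pi-U_f)_+\le4\lambda\,P[1/h(f(X))]$.

*Sketch of proof.* Apply Proposition 2 at all scales, and use scale $h(c)/2$ at cost $c$. A policy that beats $f$ at cost $c$ must be close to $f^c$. Many such policies at separated costs would therefore contain a ladder.

By item 2, the costs with regret above $r$ have total length at most $C\lambda^2/r^3$. Regret of the worst-case order $\sqrt\lambda$ is thus confined to a set of length $O(\sqrt\lambda)$.

The bound in item 4 never exceeds $4\sqrt\lambda$. It is at most $4D^{1/3}\lambda^{2/3}$ if the scores are spread out, in the sense that $P(|f-c|\le s)\le Ds$ for all $c$ and all $s\ge\sqrt\lambda$.

### 3.3 The Narrowing Algorithm

Let $\mathcal C=\mathcal G\setminus\{1\}$ be the grid of costs. Put $s_k=2^k(d/n)^{1/3}$ and $N_k=\lfloor n2^{-k/2}/8\rfloor$. Let $k_0$ be the least $k\ge0$ with $s_k\ge1/4$.

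> **Algorithm 1.** Set $\Pi_c=\Pi$ for all $c\in\mathcal C$. For $k=k_0,\dots,0$, put $s=s_k$, $N=N_k$ and $\rho=d/(Ns^2)$, and do the following.
>
> 1. **Shortlist.** Take $N$ fresh observations. For each $c$, choose a maximal $\rho$-separated subset of $\Pi_c$ in the distance $P_N|\pi-\pi'|$, and assign each policy to a nearest centre. Form a list $L_c$ with one maximizer of $P_N[(Z-c)\pi]$ from each cell.
> 2. **Forecast.** On $N$ further observations, compute $f$ by Proposition 2. Use scale $s$, weights $1/(|\mathcal C||L_c|)$ and the tests
> $$t_{c,\pi}(x,v)=(\pi(x)-\mathbb 1\{v>c\})\,\mathbb 1\{|v-c|>s\},\qquad c\in\mathcal C,\ \pi\in L_c.$$
> If $k=0$, omit the last indicator and return $f$.
> 3. **Narrow.** Replace each $\pi\in\Pi_c$ by the policy equal to $\pi$ where $|f-c|\le s$ and to $f^c$ elsewhere.

### 3.4 Related Works

**Policy learning.** The rate $\sqrt{d/n}$ at a fixed cost is established in [2, 3]. Faster rates are known under a margin condition with a well-specified class [2, 4], asymptotically at a fixed distribution [7], with abstention, or with bounded noise and bounded combinatorial diameter [6]. Our bounds are uniform over all distributions.

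**Ranking.** The fast rates of [8, 9] assume a noise condition on the true regression function. The fast oracle inequality of [8] also multiplies the approximation error by a factor above one. Our comparator may change with the cut-off, and no approximation error appears.

**Averaging over costs.** Cost curves are studied in [18]. If $\Pi$ contains all sets $\{\tau>c\}$, then $\mathcal R(f)=\frac12P(\tau-f)^2$ for $[-1,1]$-valued $f$ [19]. In that case $n^{-2/3}$ is the familiar rate of isotonic regression [20]. Theorem 2 shows that arbitrary misspecification does not worsen it.

**Omniprediction.** This is the closest line of work. One predictor can compete with a class at all costs [10], at the root-$n$ rate up to logarithms [11, 12]. Okoroafor [13] obtains fast rates for swap-agnostic learning of proper losses. We expect that bounds of that kind also give the exponent in Theorem 2, with extra logarithms. To our knowledge, the classification, the role of ladders, the logarithm-free rate and the cubic inequality are new.

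**Borrowed tools.** Identity (1) is the outcome-indistinguishability argument of [16], with its slack retained as in [17]. Proposition 2 is defensive forecasting [14] with Foster's rounding [15], followed by an online-to-batch conversion.

## 4 Lower Bounds

The bounds of Proposition 3 use only costs in $[0,1/2]$. They hold even if the learner knows the covariate distribution and returns an unrelated randomized policy for each cost.

Say that $\Pi$ has *$r$ independent ladders of length $K$* if there are points $x_{ij}$, for $i\le r$ and $j\le K$, with the following property. For all $k_1,\dots,k_r\in\{0,\dots,K\}$, some $\pi\in\Pi$ satisfies $\pi(x_{ij})=\mathbb 1\{j>k_i\}$ for all $i,j$.

**Proposition 3.**

1. Every class has $\mathcal R_n(\Pi)\ge1/(Cn)$.
2. If $\Pi$ has $r$ independent ladders of length $K$ and $rK^3\ge n$, then $\mathcal R_n(\Pi)\ge1/(128K^2)$.
3. Every infinite class has $\mathcal R_n(\Pi)\ge\log^2n/(Cn)$ for all large $n$.

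**The dependence on dimension is sharp.** Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. They have $m$ independent ladders of every length: take $x_{ij}=je_i$ and the rule $w\cdot x>1$ with $w_i=1/(k_i+1/2)$. Their minimax integrated regret is therefore of order $(m/n)^{2/3}$ for all $n>m$.

**Leaving the class is necessary.** The next bound applies to empirical welfare maximization over halfspaces and to the linear AUUC-max of [1], whatever cut-offs are used.

**Proposition 4.** Let $\Pi$ be the halfspaces. Any learner that returns a halfspace for each cost has expected integrated regret at least $1/(192\sqrt n)$ on some distribution.

## 5 Conclusion and Future Works

Over the range of costs, treatment targeting has four possible minimax rates, and root-$n$ is not among them. The results are statistical: the algorithms search over the traces of $\Pi$ and are not efficient in high dimension. The scores are also randomized. Open questions include oracle-efficient and deterministic versions, the sharp dependence on $\ell$, and removing the logarithm from the cubic inequality.

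## Appendix

### Proof of Proposition 2

Put $\eta_a=s_a/(2\beta^2)$ and $W_{1,a}=w_a$. At round $i\le N$, let
$$W_i=\sum_aW_{i,a},\qquad H_i(x,v)=\sum_aW_{i,a}\eta_at_a(x,v),$$
so that $|H_i|\le W_i$. Define a distribution $Q_i(x)$ on $\mathcal G$ as follows.

- If $H_i(x,-1)\le0$, use $-1$.
- Otherwise, if $H_i(x,1)\ge0$, use $1$.
- Otherwise there are adjacent grid points $v<v'$ with $H_i(x,v)>0\ge H_i(x,v')$. Mix them so that $H_i$ has mean zero.

In each case, for all $z\in[-1,1]$,
$$\mathbb E_{v\sim Q_i(x)}[(z-v)H_i(x,v)]\le W_i/n. \tag{2}$$
Update by
$$W_{i+1,a}=W_{i,a}(1+\xi_{i,a}),\qquad \xi_{i,a}=\eta_a\,\mathbb E_{v\sim Q_i(X_i)}[(Z_i-v)t_a(X_i,v)].$$
Here $|\xi_{i,a}|\le1/\beta\le1/2$. Taking $z=\tau(X_i)$ in (2) gives $\mathbb EW_{N+1}\le(1+1/n)^N\le e$.

The score $f(x)$ uses two new lottery numbers, to pick $i$ uniformly in $\{1,\dots,N\}$ and then to draw from $Q_i(x)$. Let $\mathbb E_i$ denote expectation given the rounds before $i$. By Jensen's inequality and $2\eta_a\beta^2=s_a$,
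$$G_a:=\sum_i\big(\mathbb E_i\xi_{i,a}-2\mathbb E_i\xi_{i,a}^2\big)\ge N\eta_a\Gamma_a.$$
For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Hence $M_a=e^{G_a}/\prod_i(1+\xi_{i,a})$ is the last term of a supermartingale that starts at one. By Cauchy–Schwarz,
$$\mathbb E\sum_aw_ae^{G_a/2}\le\Big(\mathbb E\sum_aw_aM_a\Big)^{1/2}\big(\mathbb EW_{N+1}\big)^{1/2}\le\sqrt e\le2.\qquad∎$$

### Proof of Theorem 2

We use two standard facts. Consider a class of VC dimension at most $d$ whose members agree outside a set $B$ of mass $m$.

**(F1)** A subset that is $\rho$-separated in $P_N|\pi-\pi'|$ has log-cardinality at most $Cd\log(e+P_N(B)/\rho)$. This is Haussler's bound [23] applied to the sample points in $B$.

**(F2)** For a difference $u=\pi-\pi'$ of two members, let
$$S(u)=\big|(P_N-P)[(Z-c)u]\big|+\big|(P_N-P)|u|\big|.$$
For $r,x>0$, with probability at least $1-2e^{-x}$,
$$\sup_{P|u|\le r}S(u)\le C\Big(\sqrt{ry/N}+y/N\Big),\qquad y=d\log(e+m/r)+x.$$
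This is the local maximal inequality [24, Corollary 5.1] with envelope $\beta\mathbb 1_B$, followed by Bousquet's inequality [25].

**Lemma 1.** Suppose that $\Pi_c$ is such a class and that $s\le1$. Put $\Lambda=\log(e+m/\rho)$. The shortlist step gives
$$\mathbb E\log|L_c|\le Cd\Lambda,\qquad \mathbb E\Big[\sup_{\Pi_c}V_c-\max_{L_c}V_c\Big]\le\frac{Cd\Lambda}{Ns}.$$

*Proof.* The first claim follows from (F1) and Jensen's inequality.

For the second, apply (F2) for each $j\ge0$, with $r_j=2^j\rho$ and with $x+j$ in place of $x$. With probability at least $1-4e^{-x}$, for all $j$,
$$\sup_{P|u|\le r_j}S(u)\le\frac{sr_j}{16}+\frac{C(d\Lambda+x+j)}{Ns}\le\frac{sr_j}8+\frac{C(d\Lambda+x)}{Ns}.$$
The last step uses $s\rho=d/(Ns)$ and $Cj\le2^j/16+C'$.

For any $u$, the least $r_j\ge P|u|$ is at most $\rho+2P|u|$. Thus
$$S(u)\le\frac s4P|u|+\frac{C(d\Lambda+x)}{Ns}.$$
Now let $u=\pi-\pi'$, where $\pi'\in L_c$ represents the cell of $\pi$. Then $P|u|\le2\rho+S(u)$, so $S(u)\le C(d\Lambda+x)/(Ns)$. Also $V_c(\pi)-V_c(\pi')\le S(u)$, because $\pi'$ is empirically at least as good as $\pi$. Integrating the tail in $x$ finishes the proof. ∎

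We may assume $n\ge16$, since $\mathcal R\le4$ for any score. Every stage then has $1/n\le s_k\le1$ and $N_k\ge n2^{-k/2}/16$, and $\sum_k2N_k\le n$.

Write $\langle\cdot\rangle$ for the average over $c\in\mathcal C$. For any score and any $s\ge1/n$,
$$\langle P(|f-c|\le s)\rangle\le\frac{2ns+1}{2n}\le2s. \tag{3}$$
Narrowing does not increase the VC dimension. At the start of stage $k$, the members of $\Pi_c$ agree outside a set $B_c$ with $\langle P(B_c)\rangle\le4s_k$. This holds at $k_0$ with $B_c=\mathcal X$, and afterwards by (3), with $B_c$ the band of the previous stage.

Fix a stage and condition on the earlier ones. By concavity, the quantities $\Lambda_c$ of Lemma 1 satisfy
$$\langle\Lambda_c\rangle\le\log(e+4N_ks_k^3/d)\le C(k+1).$$
Let $D_c=\sup_{\Pi_c}V_c-\max_{L_c}V_c$ and $F_c=\max_{\pi\in L_c}(\Gamma_{c,\pi})_+$. Given the lists, Proposition 2 yields
$$\mathbb E\big\langle\exp(\kappa NsF_c-\log|L_c|)\big\rangle\le3.$$
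Jensen's inequality and Lemma 1 now give
$$\mathbb E\langle D_c+F_c\rangle\le\frac{Cd(k+1)}{N_ks_k}\le C(k+1)2^{-k/2}(d/n)^{2/3}. \tag{4}$$

Suppose $k>0$, and let $\tilde\pi$ be the narrowed version of $\pi\in L_c$. Then $\pi-\tilde\pi=t_{c,\pi}(X,f)$. This test vanishes unless $|f-c|>s$, and its sign is opposite to that of $f-c$. Therefore
$$V_c(\pi)-V_c(\tilde\pi)\le\Gamma_{c,\pi}\le F_c.$$
So the stage lowers $\sup_{\Pi_c}V_c$ by at most $D_c+F_c$.

At $k=0$, identity (1) gives
$$\sup_{\Pi_c}V_c-V_c(f^c)\le D_c+F_c+s_0P(|f-c|\le s_0).$$
All these losses are nonnegative, so their sum over the stages bounds $R_f(c)_+$. By (3) and (4),
$$\mathbb E\langle R_f(c)_+\rangle\le C(d/n)^{2/3}.$$
Finally, for $c\in[j/n,(j+1)/n)$ we have $f^c=f^{j/n}$, and hence $R_f(c)\le R_f(j/n)+1/n$. Thus $\mathcal R(f)\le2\langle R_f(c)_+\rangle+2/n$. ∎

### Proof of Theorem 3

Keep one policy for each trace of $\Pi$ on the first half of the sample. This leaves at most $(n+1)^d$ policies. With probability at least $1-\delta/2$, every $\pi\in\Pi$ differs from its representative on mass at most $C(d\log n+\log(2/\delta))/n$. This is the $\varepsilon$-net theorem [26] applied to symmetric differences.

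On the second half, apply Proposition 2 with uniform weights. Use the tests $\pi(x)-\mathbb 1\{v>c\}$ for all representatives and all $2n+2$ threshold functions on $\mathcal G$. Take each test at every scale that is a power of two in $[1/(2n),2]$.

Apply Markov's inequality, round $s$ down to a power of two, and replace $\pi$ by its representative. With probability at least $1-\delta$ we obtain
$$P[(\tau-f)t]\le sP|t|+\lambda/s$$
for all $s\in[1/n,2]$, all $\pi\in\Pi$, all $c$, and $t=\pi-g$ with $g$ as in Proposition 1.

Take $s=h(c)/2$, so that $sP(|f-c|\le s)\le\lambda/s$. Then (1) gives
$$V_c(\pi)-V_c(g)+P\Big[\big(|f-c|-h(c)/2\big)_+|\pi-g|\Big]\le\frac{4\lambda}{h(c)}. \tag{5}$$
Item 1 follows.

**Item 2.** Let $J_c=[c-h(c),c+h(c)]$. Choose $c_1,c_2,\dots$ successively among the costs whose interval misses all intervals already chosen. At each step take $h(c_i)$ at most twice the infimum of $h$ over these costs. The process stops because $h\ge\sqrt\lambda$.

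For any $c$, let $i$ be the first index with $J_c\cap J_{c_i}\ne\emptyset$. Then $h(c_i)\le2h(c)$ and $|c-c_i|\le3h(c)$. Hence
$$\int_{-1}^1\frac{dc}{h(c)^3}\le\sum_i\int_{\mathbb R}\frac{du}{\max(h(c_i)/2,|u|/3)^3}\le\sum_i\frac C{h(c_i)^2}\le\frac C\lambda\sum_iP(f\in J_{c_i})\le\frac C\lambda.$$
Combine this with item 1.

**Item 3.** Put $k=\ell+1$ and $L=65k(1+\log k)$. For $\sigma>0$, let
$$E_\sigma=\{c:\ R_f(c)>0,\ \sigma\le h(c)<2\sigma\}.$$
Suppose that $E_\sigma$ contains $c_0<\dots<c_{2k}$ with consecutive gaps at least $L\sigma$. Choose $\pi_i\in\Pi$ that beats $f$ at cost $c_i$. By (5),
$$P\big[(|f-c_i|-\sigma)_+\,|\pi_i-f^{c_i}|\big]\le4\lambda/\sigma.$$
The event $A_j=\{|f-c_j|\le2\sigma\}$ has mass at least $\lambda/(4\sigma^2)$. On $A_j$, for $i\ne j$, we have $f^{c_i}=\mathbb 1\{j>i\}$ and $|f-c_i|-\sigma\ge L|i-j|\sigma/2$. Therefore
$$P\big(\pi_i\ne\mathbb 1\{j>i\}\mid A_j\big)\le\frac{32}{L|i-j|}.$$

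Draw $x_j$ from $P(\cdot\mid A_j)$ for each odd $j$. The probability that $\pi_i(x_j)\ne\mathbb 1\{j>i\}$ for some even $i$ and odd $j$ is at most $64k(1+\log k)/L<1$. Some draw thus gives a ladder of length $\ell+1$, a contradiction.

So a maximal $L\sigma$-separated subset of $E_\sigma$ has at most $2k$ points, and $E_\sigma$ has length at most $4kL\sigma$. By item 1 it contributes at most $16kL\lambda$ to $\mathcal R(f)$. Summing over the $O(\log n)$ values $\sigma=2^j\sqrt\lambda\le2$, $j\ge0$, proves the claim.

**Item 4.** For $b\in(0,1)$, choose $c_b$ with $P(f>c_b)\le b\le P(f\ge c_b)$. Treating the top fraction $b$ is a mixture of $\mathbb 1\{f>c_b\}$ and $\mathbb 1\{f\ge c_b\}$. Compare it, through (5), with any mixture from $\Pi$ of mass $b$. The cost terms cancel, so
$$U_\Pi(b)-U_f(b)\le4\lambda/h(c_b).$$
When $b$ is uniform, $c_b$ has the law of $f(X)$. Integrate over $b$. ∎

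### Proof of Proposition 3

Let treated individuals respond with probability $(1+\tau)/2$ and controls with probability $(1-\tau)/2$. Suppose that $\tau_0\in[0,1/2]$ wherever $\tau\ne\tau_0$. Given $X$ and $T$, the $\chi^2$ divergence between the two outcome laws is $(\tau-\tau_0)^2/(1-\tau_0^2)$. So the likelihood ratio $\mathsf L$ of the sample satisfies
$$\mathbb E_0\mathsf L^2\le\exp\big(\tfrac43nP(\tau-\tau_0)^2\big). \tag{6}$$
If $nP(\tau-\tau_0)^2\le1/4$, the total variation distance is below $1/2$. Every test between the two then errs with average probability at least $1/4$.

**Item 1.** Put all mass on one point, with effect $0$ or $\Delta=1/(2\sqrt n)$. For $c\in[\Delta/4,3\Delta/4]$, a wrong decision loses at least $\Delta/4$. The average integrated regret is at least $\Delta^2/32$.

**Item 2.** Make the $x_{ij}$ equally likely, and set $\tau(x_{ij})=(j-\omega_{ij})/(2K)$ with independent fair bits $\omega_{ij}$. The effect is nondecreasing in $j$, so $\Pi$ contains an optimal policy for each cost. Flipping one bit gives $nP(\tau-\tau_0)^2=n/(4rK^3)\le1/4$.

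Take $c$ in the middle half of $[(j-1)/(2K),j/(2K)]$. Each of the $r$ points $x_{ij}$ is misassigned with probability at least $1/4$, at a loss of at least $1/(8rK^2)$. These costs have total length $1/4$, which gives the bound.

**Item 3.** If $\ell=\infty$, use item 2 with $r=1$ and $K=\lceil n^{1/3}\rceil$. Otherwise we first extract a trace, as in [22].

Put $\Pi_1=\Pi$. Given an infinite $\Pi_i$, choose a point $x_i$ on which its members disagree. Choose $b_i$ such that $\Pi_{i+1}=\{\pi\in\Pi_i:\pi(x_i)=b_i\}$ is infinite, and pick $\pi_i\in\Pi_i\setminus\Pi_{i+1}$. By Ramsey's theorem, pass to a subsequence on which $b_i=b$ and $\pi_i(x_j)=b'$ for all $i<j$.

If $b'\ne b$, there are ladders of every length. Hence $b'=b$, and on an infinite set $\Pi$ contains all singletons or all their complements. We treat singletons. For complements, replace $\tau$ by $1/2-\tau$, $c$ by $1/2-c$ and each policy by its complement. This preserves regrets, and (6) still applies.

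We superpose, over many scales, a hidden-point construction of the kind used in [4]. Let $\Delta$ range over the powers of two in $[n^{-1/8},1/2]$. Their number $J$ is of order $\log n$. For each $\Delta$, take a separate group of $M=\lceil\sqrt n\rceil$ points, each of mass
$$\mu_\Delta=\frac{\log n}{16n\Delta^2}.$$
The total mass tends to zero, and the remainder goes on one more point. Independently in each group, one uniformly chosen point has effect $\Delta$. All other effects are zero.

Fix a group and condition on the hidden points of the other groups. Let $\mathsf L_x$ be the likelihood ratio of "$x$ is hidden" against zero effect throughout the group. By (6), $\mathbb E_0\mathsf L_x^2\le n^{1/12}$. The posterior probabilities $\alpha_x=\mathsf L_x/\sum_{x'}\mathsf L_{x'}$ therefore satisfy
$$\mathbb E\sum_x\alpha_x^2=\frac1M\mathbb E_0\frac{\sum_x\mathsf L_x^2}{\sum_x\mathsf L_x}\le\frac1M\Big(\mathbb E_0\sum_x\mathsf L_x^2\Big)^{1/2}\le n^{-5/24}.$$
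At a cost $c>0$, the expected value that any learner earns from this group is at most
$$\mu_\Delta\,\mathbb E\sum_x(\Delta\alpha_x-c)_+\le\frac{\mu_\Delta\Delta^2}{4c}\,n^{-5/24},$$
because $(u-c)_+\le u^2/(4c)$.

The product $\mu_\Delta\Delta^2$ is the same for all groups. So for $c\in[\Delta/4,\Delta/2]$ the learner earns at most $Jn^{-5/24}\mu_\Delta\Delta$ in total. For large $n$ this is below $\mu_\Delta\Delta/4$. The singleton on the hidden point of group $\Delta$ earns at least $\mu_\Delta\Delta/2$.

Each of these $J$ cost intervals thus contributes at least $\mu_\Delta\Delta^2/16=\log n/(256n)$, and their interiors are disjoint. ∎

### Proof of Proposition 4

Put mass $1/3$ on each of three collinear points. The middle point has effect $-1$. The endpoints have effects $1/2$ and $1/2-\Delta$ in an unknown order, where $\Delta=1/(4\sqrt n)$.

A halfspace containing both endpoints contains the middle point. So for $c\in[0,1/4]$ the best halfspace treats only the better endpoint, and every other trace loses at least $\Delta/3$. By (6), the learner misses the best trace with average probability at least $1/4$. Its average integrated regret is at least $\Delta/48$. ∎

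### Proof of Theorem 1

Suppose first that $\Pi$ is finite. It generates a partition into at most $2^{|\Pi|}$ cells. Let $\bar\tau$ be the mean of $\tau$ on each cell. Let $f$ be the sample mean of $Z$ on each cell, clipped to $[-1,1]$, and zero on cells without observations. Then
$$R_f(c)_+\le P\big[(\bar\tau-c)(\mathbb 1\{\bar\tau>c\}-f^c)\big],$$
and the right side integrates to $\frac12P(\bar\tau-f)^2$. A cell of mass $\mu$ has expected squared error at most $C\,\mathbb E[1/(1+\mathrm{Bin}(n,\mu))]\le C/(n\mu)$. Hence $\mathcal R_n(\Pi)\le C2^{|\Pi|}/n$. Proposition 3(1) gives the lower bound.

If $\Pi$ is infinite and $\ell<\infty$, Theorem 3(3) with $\delta=1/n$ and the bound $\mathcal R\le4$ give
$$\mathcal R_n(\Pi)\le Cd\ell^2\log(2\ell)\,\frac{\log^2n}{n}.$$
Proposition 3(3) gives the lower bound.

If $\ell=\infty$ and $d<\infty$, use Theorem 2, and Proposition 3(2) with $r=1$ and $K=\lceil n^{1/3}\rceil$.

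If $d=\infty$, then $n$ shattered points form $n$ independent ladders of length one. So $1/128\le\mathcal R_n(\Pi)\le4$. ∎
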